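\documentclass[12pt,reqno]{amsproc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\renewcommand{\paragraph}[1]{\vspace{3mm}\textbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\unif}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hades}{\textsf{HADES}}

\begin{document}

\title{A Gap Theorem for Singularity Detection \\ with Local Measure Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \Hades{} algorithm of Lim, Oberhauser and Nanda scores a data point by the kernel distance between its PCA-projected neighborhood and a uniform disk. Its correctness was proved for a transverse union of two manifolds, with a threshold that depends on the union. We show that a single threshold works for all measures. If the score is at most $\xi/\hat d$ at all points near $p$ and all small radii, then the support is a topological manifold near $p$. Here $\hat d$ is the estimated dimension, $\xi$ depends only on the Gaussian kernel, and the PCA tolerance is polynomially small in an upper bound $d$ for $\hat d$. No regularity of the measure is assumed, no constant depends on the ambient dimension, and the order $1/\hat d$ is optimal. For a finite data set, acceptance in one dimension at three radii certifies that the data fill out a closed manifold of controlled reach. At a smooth point, $O(d^2)$ random neighbors suffice for acceptance.
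\end{abstract}

\maketitle

\section{Introduction}

Most guarantees in manifold learning begin by assuming that the data come from a manifold. A singularity detector is a tool for checking this assumption: it inspects each neighborhood and reports those that do not look Euclidean. For this purpose its silence has to be informative. When nothing is reported in a region, one would like to conclude that the region is a manifold, without knowing beforehand what else it might have been.

Lim, Oberhauser and Nanda \cite{hades} introduced a fast detector called \Hades. It projects each neighborhood to its principal components and measures the maximum mean discrepancy (MMD) to the uniform measure on a disk. They proved that it locates the intersection of two transverse manifolds of equal dimension under uniform sampling. The threshold in their theorem depends on the two manifolds, and their proof uses a number of points per neighborhood that is exponential in the ambient dimension. They also proposed, on heuristic grounds, to use the scores as a test of the Manifold Hypothesis.

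There is a reason to doubt that such a test can be sound in high dimensions. Measure comparison notices only what has mass, while topology can be changed by sets of very small mass. A hole of radius $1/2$ removes a fraction $2^{-d}$ of the unit $d$-disk, and an extra branch can be as light as we wish. Arguing at one radius therefore requires a regularity assumption on the measure and an exponentially small threshold.

\paragraph{This Paper.} We prove that both obstacles disappear once nearby centers and several radii are used together. Every topological singularity of every measure forces a rejection nearby. There are three main conclusions.
\begin{enumerate}
\item \textbf{A sharp universal threshold:} Scores below $\xi/\hat d$ force the support of an arbitrary measure to be a topological manifold. This fails if $\xi$ is replaced by a large constant (Theorem \ref{thm:main}).
\item \textbf{A finite certificate:} If a point cloud is accepted everywhere, in one dimension, at three explicit radii, then it is Hausdorff close to a manifold without boundary whose reach is bounded below. No sampling model is needed (Theorem \ref{thm:finite}).
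\item \textbf{Polynomial neighborhoods:} For random samples, every singularity is eventually reported, and a smooth point is accepted at a small enough radius once it has $O(d^2)$ neighbors, in any ambient dimension (Theorem \ref{thm:sample}).
\end{enumerate}

\paragraph{Related Work.} Singularity detectors based on local persistent homology appear in \cite{stolz,tardis}. Statistical results on stratification learning, such as \cite{ab,mtl}, start from a mixture of smooth pieces. Our results have no model of this kind.

Fefferman, Mitter and Narayanan \cite{fmn} test whether an arbitrary distribution is close in mean square to a manifold of given reach. That criterion allows holes and light branches. Two-sided Hausdorff closeness to planes does exclude them. It yields a topological manifold when it holds at all scales, by Reifenberg's theorem \cite{reif,dt}, and a nearby smooth manifold when it holds at one scale, by \cite[Theorem 2]{fikln}. Choi \cite{choi} builds statistical certificates on such conditions, and points out that a local PCA fit does not verify them. We show that PCA together with the MMD score does. For the final passage from flatness to a manifold we use the known constructions \cite{reif,dt,fmn,filn}, and include proofs because we need to track the dependence on dimension.

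The use of moments to study the support of a measure goes back to Preiss \cite{preiss} and Kowalski and Preiss \cite{kp}. David, Kenig and Toro \cite{dkt} derive regularity from the masses of balls, although the cone of \cite{kp} shows that these masses alone can miss a singularity. Closest in spirit is the work of Azzam, David and Toro \cite{adt}, who compare a doubling measure with flat measures in a Wasserstein distance and deduce rectifiability. We do not assume doubling, and our conclusion concerns every point of the support. In fixed dimensions one might expect some threshold to exist by compactness. What matters here is its exact order and its independence of the ambient space.

\section{Algorithm}

Fix $\gamma>0$ and let $\Delta$ be the MMD of the Gaussian kernel $e^{-\gamma|y-z|^2}$, as in the guarantee of \cite{hades}:
\[ \Delta^2(\nu,\nu')=\iint e^{-\gamma|y-z|^2}\dd(\nu-\nu')(y)\dd(\nu-\nu')(z). \]
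Let $\Ball(x,r)$ be the open ball in $\RR^D$. For a linear subspace $E$, let $\unif_E$ be the uniform probability measure on its unit disk. We write $P$ for the orthogonal projection to $E$ and $Q=I-P$. Decorations carry over, so that $P'$ and $Q'$ belong to $E'$.

\begin{defn}
Let $\mu$ be a locally finite Borel measure on $\RR^D$ with $\mu(\Ball(x,r))>0$. Its \emph{local measure} is
\[ \mu_{x,r}(A)=\frac{\mu\big((x+rA)\cap\Ball(x,r)\big)}{\mu(\Ball(x,r))}. \]
Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\int yy^\top\dd\mu_{x,r}(y)$. Given a PCA tolerance $\eta\in(0,1)$, the \emph{estimated dimension} and the \emph{singularity score} are
\[ \hat d(x,r)=\min\Big\{k\ge0 : \sum_{i>k}\lambda_i\le\eta\sum_i\lambda_i\Big\},\qquad \sigma(x,r)=\Delta(P_*\mu_{x,r},\unif_E), \]
where $E$ is spanned by the first $\hat d(x,r)$ eigenvectors.
\end{defn}

\begin{defn}
Given an integer $d\ge1$ and $\xi>0$, the pair $(x,r)$ is \emph{accepted} if
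\[ 1\le\hat d(x,r)\le d\qquad\text{and}\qquad \sigma(x,r)\le\xi/\hat d(x,r). \]
Otherwise it is \emph{rejected}.
\end{defn}

The integer $d$ is the largest dimension the user wishes to entertain, and $d=D$ is allowed. For a finite data set, $\mu$ is the empirical measure.

\paragraph{Remark.} This is the score of \cite[Section 4]{hades} with two changes of convention. We keep $x$ in its own neighborhood, and we take principal components about $x$ instead of about the local mean. The second change is used in the proofs. It makes $\eta$ control everything that the projection discards.

\section{Theoretical Guarantee}

\paragraph{Setup.} Let $D$ be arbitrary, let $\mu$ be any nonzero locally finite Borel measure on $\RR^D$, and let $X=\supp\mu$. A point $p\in X$ is \emph{singular} if no neighborhood of $p$ in $X$ is homeomorphic to an open subset of a Euclidean space. The positive constants $\xi,a,c_0,c_1,K,c,C$ below depend only on $\gamma$. The same $\xi$ is used throughout, and we put $b=a/d$.

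\begin{thm}[Gap theorem]\label{thm:main}
Let $\eta\le c_0d^{-27}$.
\begin{enumerate}
\item Let $p\in X$ and $R>0$. If $(x,r)$ is accepted for all $x\in X\cap\Ball(p,R)$ and all $r<R$, then $p$ is not singular.
\item For every $d\ge2$ there is a measure on $\RR^d$ whose support $X$ has singular points, and for which $1\le\hat d(x,r)\le d$ and $\sigma(x,r)\le K/d$ for all $x\in X$ and $r>0$.
\end{enumerate}
\end{thm}

Thus every singular point is a limit of rejected points. In particular this holds wherever the local homology differs from that of a Euclidean space. One cannot ask for a rejection at $p$ itself: at the contact point of two tangent circles, the score tends to zero with $r$.

The next theorem needs only finitely many tests when $X$ is finite.

\begin{defn}
The set $X$ is \emph{$(k,\eps,s)$-flat} at $x\in X$ if there is a $k$-dimensional subspace $E_x$ such that every point of $X\cap\Ball(x,s)$ is within $\eps s$ of $x+E_x$, and every point of $(x+E_x)\cap\Ball(x,s)$ is within $\eps s$ of $X$.
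\end{defn}

\begin{thm}[Three radii]\label{thm:finite}
Let $0<\eps\le1$, $\eta\le c_1\eps^2d^{-9}$, $r>0$ and $s=br/8$. Say that $x\in X$ \emph{passes in dimension $k$} if it is accepted with $\hat d=k$ at each of the radii
\[ r,\qquad (1-b/2)r,\qquad b\eps s/2. \]
\begin{enumerate}
\item If $x\in X$ and all points of $X\cap\Ball(x,4s)$ pass in dimension $k$, then $X$ is $(k,\eps,s)$-flat at $x$.
\item Suppose that $X$ is compact, $\eps\le c_1d^{-2}$, and all points of $X$ pass in dimension $k$. Then $X$ is within Hausdorff distance $C\eps s$ of a compact $k$-dimensional $C^2$ submanifold without boundary whose reach is at least $s/800$.
\end{enumerate}
\end{thm}

A single radius can miss a boundary. For large $d$, Lebesgue measure on $\RR^d\setminus\Ball(0,1/2)$ is accepted everywhere at radius $1$, because its local measures are within $2^{-d}$ of uniform in total variation.

\begin{thm}[Random samples]\label{thm:sample}
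Let $\mu$ be a probability measure, let $Y_1,Y_2,\ldots$ be an iid sample from it, and run the test on the empirical measure of $Y_1,\ldots,Y_n$.
\begin{enumerate}
\item Let $\eta\le c_0d^{-27}$. Almost surely the following holds for every singular $p\in X$ and every $R>0$. There is a nonempty open interval $I\subset(0,R)$ such that, for all large $n$, some sample point in $\Ball(p,R)$ is rejected at every radius in $I$.
\item Let $\eta\le c_1d^{-9}$. Let $M$ be a compact $C^2$ submanifold without boundary, of dimension $1\le k\le d$ and reach at least $\tau$, and let $x\in M$. Suppose that $\mu$ agrees on $\Ball(x,r)$ with $g\,\mathcal H^k|_M$, where $\log g$ is $\Lambda$-Lipschitz and
\[ r\le c\min\big(\tau\sqrt\eta,\ 1/(d\Lambda)\big). \]
Let $q\in(0,1)$, and condition on $Y_i=x$ and on the number $N$ of other sample points in $\Ball(x,r)$. If $N\ge Cd^2\log(2/q)$, then $(Y_i,r)$ is accepted with $\hat d=k$ with probability at least $1-q$.
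\end{enumerate}
\end{thm}

There can be no uniform rate in part (1), since a sample can miss a light branch altogether; compare \cite[Proposition 5]{choi}. Theorem \ref{thm:finite} describes what a given finite sample does certify.

The proofs are in Appendix \ref{app}. They rest on four observations.
\begin{enumerate}
\item A score below $\xi/k$ forces variance in every principal direction, some mass on both sides of the center, and some mass away from the boundary sphere (Lemma \ref{lem:round}).
\item A point off the principal plane, however light, is exposed when it becomes the center of a test. A hole, however small its mass, is exposed at a point of its rim, at a radius only polynomially smaller than its own (Proposition \ref{prop:flat}).
\item The estimated dimension can change only if a sphere carries positive mass. Moving the center forces this mass into a special position, which the fourth moments rule out (Proposition \ref{prop:dim}).
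\item Polynomially small flatness suffices to build a manifold (Propositions \ref{prop:reach} and \ref{prop:reif}).
\end{enumerate}

\section{Conclusion}

Local measure comparison is a sound test for being a manifold, and its critical threshold has order $1/\hat d$. This supports the suggestion in \cite{hades} to reserve persistent homology for the places that \Hades{} reports, provided that several radii are used and neighborhoods of the reported points are included.

Sharpness is claimed only for the score threshold. The exponents in the PCA tolerance have not been optimized, and the resulting tolerances are far smaller than those used in practice. By Theorem \ref{thm:sample}(2), they cost a polynomial factor in the radius at smooth points. We do not know whether Theorem \ref{thm:main} holds for $\eta$ of order $1/d$, which is the largest order at which PCA recognizes a flat $d$-disk.

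\appendix
\section{Proof of the theoretical guarantee}\label{app}

The constants $c,C$ may change from line to line. Until the proof of Theorem \ref{thm:sample}, they and $a$ do not depend on $\xi$, $c_0$ or $c_1$. We choose $\xi$ small, then $c_1$ small in terms of $\xi$, and put $c_0=c_1\xi^4$. We always assume $\eta\le c_1d^{-9}$. Matrix norms are operator norms, and we use freely that $\|P-P'\|=\|QP'\|$ when $\dim E=\dim E'$.

\subsection{Round measures}

We replace acceptance by a condition that survives limits.

\begin{defn}
Let $1\le k\le d$. A probability measure $\nu$ on the closed unit ball of $\RR^D$ is \emph{$k$-round} if there is a $k$-dimensional subspace $E$, called a \emph{plane} of $\nu$, with
\[ \int|Qy|^2\dd\nu\le\eta,\qquad \Delta(P_*\nu,\unif_E)\le\xi/k. \]
It is \emph{round} if it is $k$-round for some $k$.
\end{defn}

If $(x,r)$ is accepted, then $\mu_{x,r}$ is $\hat d(x,r)$-round. A weak limit of $k$-round measures is $k$-round, by compactness of the Grassmannian.

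Put $w(y)=e^{-\gamma|Py|^2}$. Expanding $e^{2\gamma\langle y,z\rangle}$ in its power series gives
\begin{equation}\label{eq:expand}
\Delta^2(P_*\nu,\unif_E)=\sum_{l\ge0}\frac{(2\gamma)^l}{l!}\,\Big\|\int w(y)\,(Py)^{\otimes l}\dd(\nu-\unif_E)\Big\|_{\mathrm{HS}}^2 .
\end{equation}
Hence, if $\nu$ is $k$-round and $T$ is a tensor of order $0\le l\le4$,
\begin{equation}\label{eq:moment}
\Big|\int w(y)\,\langle T,(Py)^{\otimes l}\rangle\dd(\nu-\unif_E)\Big|\le \frac{C\xi}{k}\,\|T\|_{\mathrm{HS}}.
\end{equation}

\begin{lem}\label{lem:round}
There is $a\in(0,1/10]$ such that, with $b=a/d$, every $k$-round measure $\nu$ with plane $E$ has the following properties.
\begin{enumerate}
\item $\int(\beta+\langle u,y\rangle)^2\dd\nu\ge\frac ak(\beta^2+|u|^2)$ for all $\beta\in\RR$ and $u\in E$.
\item For every $u\in E$ there is $y\in\supp\nu$ with $\langle u,y\rangle\ge b|u|$.
\item $c/k\le\int(1-|y|^2)\dd\nu\le C/k$, and $\nu(\Ball(0,1-b))\ge b$.
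\end{enumerate}
\end{lem}
\begin{proof}
We have $e^{-\gamma}\le w\le1$, and $\unif_E$ is symmetric with second moment $P/(k+2)$. For small $\xi$ and $u\in E$, \eqref{eq:moment} therefore gives
\begin{equation}\label{eq:two}
\Big|\int w\,\langle u,y\rangle\dd\nu\Big|\le\frac{C\xi}k|u|,\qquad \int w\,\langle u,y\rangle^2\dd\nu\ge\frac ck|u|^2.
\end{equation}
Inserting the weight $w$ and expanding the square proves (1).

For (2), let $|u|=1$ and suppose that $t=\langle u,y\rangle\le b$ on $\supp\nu$. Then $(b-t)(1+t)\ge0$, that is, $t^2\le b-(1-b)t$. Integrating against $w\dd\nu$ gives $c/k\le(a+C\xi)/k$ by \eqref{eq:two}, which is false for small $a$ and $\xi$.

For (3), note that $w-e^{-\gamma}$ lies between $\gamma e^{-\gamma}(1-|Py|^2)$ and $\gamma(1-|Py|^2)$, and that $\int(1-|y|^2)\dd\unif_E=2/(k+2)$. By the case $l=0$ of \eqref{eq:moment}, the integral $\int(1-|Py|^2)\dd\nu$ lies between $c/k$ and $C/k$. Subtracting $\int|Qy|^2\dd\nu\le\eta$ proves the first claim. The second follows for small $a$ from $\int(1-|y|^2)\dd\nu\le2b+\nu(\Ball(0,1-b))$.
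\end{proof}

By (1), the second moment matrix of a $k$-round measure has $k$ eigenvalues at least $b$, while the others are at most $\eta<b$. So the measure determines $k$. When $\mu_{x,r}$ is round, we denote this dimension by $k(x,r)$. Put
\[ \delta=3\sqrt\eta/b<1. \]

\begin{lem}\label{lem:nest}
Let $\nu$ be $k$-round with plane $E$, and let $\Ball(0,1-b)\subseteq\Ball(z,t)\subseteq\Ball(0,1)$. If $\nu'=\nu_{z,t}$ is $k'$-round with plane $E'$, then
\[ |Qz|\le\delta,\qquad \|QP'\|\le\delta,\qquad k'\le k. \]
\end{lem}
\begin{proof}
By Lemma \ref{lem:round}(3), $\nu(\Ball(z,t))\ge b$, so $\int|Q(z+ty)|^2\dd\nu'\le\eta/b$. Since $t\ge1/2$ and $\int|Q'y|^2\dd\nu'\le\eta$, the triangle inequality in $L^2(\nu')$ gives
\[ \int|Qz/t+QP'y|^2\dd\nu'\le9\eta/b. \]
For a unit vector $v$, apply Lemma \ref{lem:round}(1) to $\nu'$ with $\beta=\langle v,Qz\rangle/t$ and $u=P'Qv$. We get $\beta^2+|u|^2\le9\eta/b^2=\delta^2$, which proves both bounds. As $\delta<1$, the projection $P$ is injective on $E'$.
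\end{proof}

We record two consequences, valid whenever the local measures involved are round. First, $k(x,r)$ is nondecreasing in $r$. Second, if $E$ is a plane of $\mu_{x,r}$, then
\begin{equation}\label{eq:move}
|x'-x|<br/2\quad\Longrightarrow\quad |Q(x'-x)|\le\delta r\ \text{ and }\ k\big(x',(1-b/2)r\big)\le k(x,r).
\end{equation}

\subsection{From roundness to flatness}

\begin{prop}\label{prop:flat}
Let $0<\eps\le1$, $\eta\le c_1\eps^2d^{-9}$, $s=br/8$ and $\rho=b\eps s/2$. Let $x\in X$. Suppose that $\mu_{x,r}$ is $k$-round with plane $E$, and that $\mu_{x',(1-b/2)r}$ and $\mu_{x',\rho}$ are $k$-round for every $x'\in X\cap\Ball(x,4s)$. Then $X$ is $(k,\eps,s)$-flat at $x$ with $E_x=E$.
\end{prop}
\begin{proof}
Take $x=0$. Since $\rho=b^2\eps r/16$, a small enough $c_1$ ensures
\begin{equation}\label{eq:small}
2\delta r/\rho+\sqrt\eta\le b^{3/2}/4.
\end{equation}
In particular $\delta r\le\rho\le\eps s/20$. By \eqref{eq:move},
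\begin{equation}\label{eq:slab}
|Qy|\le\delta r\qquad\text{for all }y\in X\cap\Ball(0,4s).
\end{equation}
This is the first half of flatness.

For the second half, let $z\in E$ with $|z|<s$. Choose $x'\in X\cap\overline{\Ball}(0,3s)$ minimizing $h=|Px'-z|$. Since $0\in X$, we have $h<s$. Thus $|x'|\le2s+\delta r$ and $\overline{\Ball}(x',\rho)\subset\Ball(0,3s)$. We claim that $h\le\rho/b$. This suffices, because then $|x'-z|\le\eps s/2+\delta r\le\eps s$.

Let $\nu'=\mu_{x',\rho}$, with plane $E'$. By \eqref{eq:slab}, $|Qy|\le2\delta r/\rho$ on $\supp\nu'$. By \eqref{eq:small}, it follows that $\int|QP'y|^2\dd\nu'\le b^3/16$. Lemma \ref{lem:round}(1) now gives $\|P-P'\|=\|QP'\|\le b/4$.

Suppose that $h>0$, and let $u=(z-Px')/h\in E$. Lemma \ref{lem:round}(2), applied to $P'u$, provides $y\in\supp\nu'$ with
\[ \langle u,y\rangle\ge b(1-b/4)-b/4\ge b/2. \]
The point $x'+\rho y$ lies in $X\cap\Ball(0,3s)$. By the choice of $x'$,
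\[ h^2\le|\rho Py-hu|^2\le\rho^2-\rho hb+h^2, \]
and so $h\le\rho/b$.
\end{proof}

\subsection{Constancy of dimension}

Proposition \ref{prop:flat} needs the same dimension at all three radii, whereas Theorem \ref{thm:main} lets $\hat d$ vary. The next result closes this gap.

\begin{prop}\label{prop:dim}
Let $\eta\le c_0d^{-27}$ and $p\in X$. Suppose that $\mu_{x,r}$ is round for all $x\in X\cap\Ball(p,R)$ and $r<R$. Then, after decreasing $R$, the dimension $k(x,r)$ is the same for all these pairs.
\end{prop}
\begin{proof}
Put $\eps=\xi^2d^{-9}$, so that $\eta\le c_1\eps^2d^{-9}$. Let $k_0(x)$ be the value of $k(x,r)$ for small $r$. Decrease $R$ so that $k(p,r)=k_0(p)$ for all $r<R$. By \eqref{eq:move} and monotonicity, for $x$ near $p$ and $r\le R/4$ we have $k(x,r)\le k_0(p)$, with equality if $r>2|x-p|/b$. Let $j$ be the minimum of $k_0$ on $X\cap\Ball(p,R')$, which does not depend on $R'$ once $R'$ is small. If $j=k_0(p)$, we are done. We assume $j<k_0(p)$ and derive a contradiction.

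\paragraph{Step 1: Spheres of positive mass.} Take $x$ very close to $p$ with $k_0(x)=j$, and let $r$ be the supremum of the radii at which $k(x,\cdot)=j$. Then $0<r\le2|x-p|/b$, so all centers used below are close to $p$ and all radii are small. Local measures are continuous from the left in the radius, so $k(x,r)=j$. Let $E_0$ be a plane of $\mu_{x,r}$, and put $s=br/8$.

Let $x'\in X\cap\Ball(x,4s)$. By \eqref{eq:move} and the minimality of $j$, we have $k(x',\cdot)=j$ at all radii up to $(1-b/2)r$. Proposition \ref{prop:flat} therefore shows that $X$ is $(j,\eps,s)$-flat at $x$ with plane $E_0$. Also by \eqref{eq:move},
\[ k\big(x',(1+b)r\big)\ge k\big(x,(1-b/2)(1+b)r\big)>j. \]
So the largest radius $t=t(x')$ with $k(x',t)=j$ lies in $[(1-b/2)r,(1+b)r]$. Let $S(x')$ be the sphere with center $x'$ and radius $t$.

The measure $\nu_-=\mu_{x',t}$ is $j$-round. The measure $\nu_+=\lim_{t'\downarrow t}\mu_{x',t'}$, which comes from the closed ball, is $k$-round for some $k>j$. Let $E_-$ and $E_+$ be planes for them, and write
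\[ \nu_+=(1-\theta)\nu_-+\theta\omega, \]
where $\omega$ is a probability measure on the unit sphere. For a unit vector $u\in E_+\cap E_-^\perp$, Lemma \ref{lem:round}(1) gives $b\le\int\langle u,y\rangle^2\dd\nu_+\le\eta+\theta$. Hence $\theta\ge b/2$.

Lemma \ref{lem:nest} gives $\|Q_+P_-\|\le\delta$. Thus $E_1=P_+E_-$ is a $j$-dimensional subspace of $E_+$ with $\|P_1-P_-\|\le\delta$. The same lemma compares $(x,r)$ with $(x',(1-b/2)r)$ in one step, and the latter with $(x',t)$ in two steps. Altogether,
\begin{equation}\label{eq:planes}
\|P_1-P_0\|\le4\delta.
\end{equation}

\paragraph{Step 2: A good center.} We choose $x'$ so that $P_1y$ is nearly constant under $\omega$. Let $z$ be uniform in the disk of radius $s$ in $E_0$. By flatness there is a measurable choice of $x'=x'(z)\in X$, taking finitely many values, with $|x'-x-z|\le2\eps s$.

Fix $y,y'\in\RR^D$. If both lie on $S(x')$, then $x'$ is equidistant from them. This confines $\langle z,P_0(y-y')\rangle$ to a fixed interval of length $4\eps s|y-y'|$. Every one-dimensional marginal of $z$ has density at most $C\sqrt d/s$, so
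\[ |P_0(y-y')|\cdot\Pr\big(y,y'\in S(x')\big)\le C\eps\sqrt d\,|y-y'|. \]
All the spheres $S(x')$ lie in $\Ball(x,(1+2b)r)$. Let $V$ be the mass of this ball. By Fubini's theorem, some $x'$ satisfies
\[ \iint_{S(x')\times S(x')}|P_0(y-y')|\dd\mu(y)\dd\mu(y')\le C\eps\sqrt d\,rV^2. \]
Fix this $x'$. The ball $\Ball(x',t)$ contains $\Ball(x,(1-b)r)$, which has mass at least $b^3V$ by three applications of Lemma \ref{lem:round}(3). Therefore
\[ \theta^2\iint|P_0(y-y')|\dd\omega(y)\dd\omega(y')\le C\eps\sqrt d\,b^{-6}. \]
Choose $y'$ on the unit sphere for which the inner integral is at most its average, and put $v=P_1y'$. Using $\theta\ge b/2$ and \eqref{eq:planes}, we obtain for small $\xi$ that
\begin{equation}\label{eq:conc}
\theta\int|P_1y-v|\dd\omega\le C\eps\sqrt d\,b^{-7}+8\delta\le\xi/d.
\end{equation}

\paragraph{Step 3: Fourth moments.} Let $E_2$ be the orthogonal complement of $E_1$ in $E_+$, and let $m=k-j\ge1$ be its dimension. Write $y=y_1+y_2+y_3$ with $y_1\in E_1$, $y_2\in E_2$ and $y_3\in E_+^\perp$. Since $|y_2|\le|Q_-y|+\delta$, we have
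\begin{equation}\label{eq:errors}
\int|y_2|^2\dd\nu_-\le4\delta^2\le\xi/d,\qquad \int|y_3|^2\dd\nu_+\le\eta\le\xi/d.
\end{equation}
Let $w=e^{-\gamma|P_+y|^2}$, and abbreviate $[F]=\int wF\dd\nu_+$. Under $\unif_{E_+}$, the means of $|y_2|^2$, $|y_1|^2|y_2|^2$ and $|y_1|^4$ are respectively
\[ \frac m{k+2},\qquad\frac{jm}{(k+2)(k+4)},\qquad\frac{j(j+2)}{(k+2)(k+4)}. \]
We apply \eqref{eq:moment} to the polynomials $|y_2|^2$, $|y_2|^2\langle u,y_1\rangle$, $|y_2|^4$ and $|y_1|^4$, where $u\in E_1$ is a unit vector. They are represented by tensors of norms $\sqrt m$, $\sqrt m$, $m$ and $j$.

The first two polynomials give
\[ cm/k\le\big[|y_2|^2\big]\le Cm/k,\qquad \big|\big[|y_2|^2y_1\big]\big|\le C\xi m/k. \]
By \eqref{eq:conc} and \eqref{eq:errors}, $\big|\big[|y_2|^2(y_1-v)\big]\big|\le C\xi/d$. It follows that $|v|\le C\xi$.

On the unit sphere, $1-|y_2|^2=|y_1|^2+|y_3|^2\le|v|+|y_1-v|+|y_3|^2$. So \eqref{eq:conc} and \eqref{eq:errors} yield
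\[ \big[|y_2|^2(1-|y_2|^2)\big]\le C\xi m/k. \]
On the other hand, $1-|y_2|^2\ge|y_1|^2$ on the unit disk of $E_+$. By \eqref{eq:moment}, the same quantity is thus at least $cjm/k^2-C\xi m/k$. We conclude that $j\le C\xi k$.

The last polynomial now gives
\[ \big[|y_1|^4\big]\le Cj^2/k^2+C\xi j/k\le C\xi j/k. \]
By Lemma \ref{lem:round}(1), $\int|P_-y|^2\dd\nu_-\ge a$, and so $\int|y_1|^4\dd\nu_-\ge c$. Hence $1-\theta\le C\xi j/k$. Finally, Lemma \ref{lem:round}(3) applied to $\nu_+$ and to $\nu_-$ gives
\[ \frac ck\le\int(1-|y|^2)\dd\nu_+=(1-\theta)\int(1-|y|^2)\dd\nu_-\le\frac{C\xi j}k\cdot\frac Cj. \]
This is false for small $\xi$.
\end{proof}

\subsection{From flatness to manifolds}

In this subsection $X\subseteq\RR^D$ is any closed set, $k\ge1$, and all constants are absolute. The constructions follow \cite{reif,dt,fmn}. The device of raising bump functions to a power comparable with the dimension is from \cite{jls}; see also \cite{filn}.

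Suppose that $X$ is $(k,\eps,s)$-flat at $x$ and $(k,\eps,s')$-flat at $x'$, where $\eps\le1/400$, $s/2\le s'\le s$ and $|x-x'|\le s/4$. Then
\begin{equation}\label{eq:compare}
|Q_x(x'-x)|\le\eps s,\qquad\|P_x-P_{x'}\|\le12\eps.
\end{equation}
Indeed, for a unit vector $u\in E_{x'}$ the point $x'+su/4$ is within $\eps s$ of $X\cap\Ball(x,s)$, and so $|Q_x(su/4)|\le3\eps s$. Write $\pi_x(z)=x+P_x(z-x)$, and let $\nabla^l$ denote the $l$-th derivative.

\begin{lem}\label{lem:smooth}
Let $\eps\le1/400$ and $\ell=s/100$. Suppose that $X$ is $(k,\eps,s)$-flat at every point of a bounded set $A\subseteq X$. On $\bigcup_{x\in A}\Ball(x,\ell)$ there are a $C^2$ map $\pi$ to $\RR^D$ and a $C^2$ field $G$ of symmetric matrices such that, on each ball $\Ball(x,\ell)$ with $x\in A$,
\[ \|\nabla^l(\pi-\pi_x)\|\le C\eps s\,(k/s)^l,\qquad\|\nabla^l(G-Q_x)\|\le C\eps\,(k/s)^l\qquad(l=0,1,2). \]
\end{lem}
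\begin{proof}
Let $\{x_i\}$ be a maximal $\ell$-separated subset of $A$, let $m=k+3$, and put
\[ \psi_i(z)=\Big(1-\frac{|z-x_i|^2}{16\ell^2}\Big)_+,\qquad\Psi=\sum_i\psi_i^m,\qquad\varphi_i=\psi_i^m/\Psi. \]
On $\Ball(x,\ell)$ we have $\max_i\psi_i\ge3/4$, and only points $x_i\in\Ball(x,5\ell)$ contribute. Their projections to $E_x$ are $\ell/2$-separated, so there are at most $21^k$ of them. For $l\le2$, H\"older's inequality gives
\[ \sum_i\psi_i^{m-l}\le21^{kl/m}\,\Psi^{1-l/m}\le28^l\,\Psi. \]
Since $\|\nabla^l\psi_i^m\|\le C(m/\ell)^l\psi_i^{m-l}$, the quotient rule yields $\sum_i\|\nabla^l\varphi_i\|\le C(k/s)^l$.

Define $\pi=\sum_i\varphi_i\pi_{x_i}$ and $G=\sum_i\varphi_iQ_{x_i}$. By \eqref{eq:compare}, each contributing affine map $\pi_{x_i}-\pi_x$ has size at most $C\eps s$ on $\Ball(x,\ell)$ and derivative at most $12\eps$, and $\|Q_{x_i}-Q_x\|\le12\eps$. The product rule finishes the proof.
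\end{proof}

\begin{prop}\label{prop:reach}
Suppose that $X$ is compact and $(k,\eps,s)$-flat at every point, with $\eps\le c/k^2$. Then $X$ is within Hausdorff distance $C\eps s$ of a compact $k$-dimensional $C^2$ submanifold $M$ without boundary whose reach is at least $s/800$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:smooth} with $A=X$. Let $\Pi(z)$ be the spectral projection of $G(z)$ for the eigenvalues near $1$. Writing it as a resolvent integral over the circle of radius $1/2$ about $1$ shows that $\Pi-Q_x$ obeys the same bounds as $G-Q_x$. Define
\[ M=\{z:\dist(z,X)<\ell,\ \Pi(z)(z-\pi(z))=0\}. \]
On $\Ball(x,\ell)$ the map $Q_x$ is injective on the range of $\Pi(z)$. There $M$ is therefore the zero set of
\[ Q_x\Pi(z)(z-\pi(z))=Q_x(z-x)+H(z), \]
where $H=Q_x(\pi_x-\pi)+Q_x(\Pi-Q_x)(\mathrm{id}-\pi)$ satisfies $\|\nabla^lH\|\le C\eps s(k/s)^l$ for $l\le2$. Each point of $M\cap\Ball(x,\ell)$ is thus within $C\eps s$ of $x+E_x$, and hence within $C\eps s<\ell/4$ of $X$. In particular $M$ is compact.

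For $v\in E_x$ with $|v|<\ell/2$, the contraction principle gives a unique solution $h(v)\in E_x^\perp$ of $h=-H(x+v+h)$ with $|h|\le\ell/2$. By the implicit function theorem $h$ is $C^2$, with $|h|\le C\eps s$ and $\|\nabla^2h\|\le C\eps k^2/s\le1/s$. The graph $\{x+v+h(v)\}$ lies in $M$ and contains $M\cap\Ball(x,\ell/2)$. So $M$ is a $C^2$ submanifold without boundary, and $\dist(x,M)\le C\eps s$.

By \cite[Theorem 4.18]{federer}, the reach is at least $\tau$ if $\dist(z'-z,T_zM)\le|z'-z|^2/(2\tau)$ for all $z,z'\in M$. If $|z'-z|<\ell/4$, the two points lie on one graph and this holds with $\tau=s$. Otherwise it holds trivially with $\tau=\ell/8=s/800$.
\end{proof}

\begin{prop}\label{prop:reif}
Let $p\in X$ and $\eps\le c/k$. Suppose that $X$ is $(k,\eps,s)$-flat at every point of $X\cap\Ball(p,s_0)$ for every $s\le s_0$. Then a neighborhood of $p$ in $X$ is homeomorphic to an open subset of $\RR^k$.
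\end{prop}
\begin{proof}
Let $s_j=2^{-j}s_0$ and $\ell_j=s_j/100$. Let $\pi_j$ be the map of Lemma \ref{lem:smooth} for $A=X\cap\Ball(p,s_0)$ at scale $s_j$. Let $\DD$ be the closed disk of radius $\ell_0/4$ about $p$ in the affine plane of $p$ at scale $s_0$. On $\DD$ define $f_0=\mathrm{id}$ and $f_{j+1}=\pi_j\circ f_j$, and let $x_j(z)$ be a point of $X$ nearest to $f_j(z)$.

\paragraph{Convergence.} If $x\in A$ and $y\in\Ball(x,\ell_j)$, then $\pi_j(y)$ is within $C\eps s_j$ of $\pi_x(y)$, which is within $\eps s_j$ of $X$. By induction,
\begin{equation}\label{eq:iter}
\dist(f_j(z),X)\le C_1\eps s_j,\qquad|f_{j+1}(z)-f_j(z)|\le C\eps s_j .
\end{equation}
These bounds keep $x_j(z)$ in $A$ and $f_j(z)$ in $\Ball(x_j(z),\ell_j/4)$, so the iteration is defined. The maps $f_j$ converge uniformly to a continuous map $f:\DD\to X$.

\paragraph{Injectivity.} Fix $z\in\DD$, and let $P_j$ be the projection for $x_j(z)$ at scale $s_j$. Call a vector $v$ \emph{$j$-tangent} if $|Q_jv|\le|v|/10$. Let $v$ be $j$-tangent and let $T$ be a linear map with $\|T-P_j\|\le Ck\eps$. If $k\eps$ is small, then $|Tv|\ge\frac34|v|$, and $Tv$ is $(j+1)$-tangent by \eqref{eq:compare}. Vectors parallel to $\DD$ are $0$-tangent. It follows that
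\begin{equation}\label{eq:cone}
\nabla f_j(z)u\ \text{ is $j$-tangent and }\ |\nabla f_j(z)u|\ge(3/4)^j|u|\qquad\text{for all $u$ parallel to $\DD$.}
\end{equation}
Now let $z'\ne z$ and $v_j=f_j(z')-f_j(z)$. As long as $|v_j|\le\ell_j/2$, the same step applies to $v_j$, with $T$ the average of $\nabla\pi_j$ over the segment from $f_j(z)$ to $f_j(z')$. So $|v_{j+1}|\ge\frac34|v_j|$. Since $\ell_j$ halves at each step, $|v_j|>\ell_j/2$ for some $j$. By \eqref{eq:iter}, $|f(z')-f(z)|\ge\ell_j/2-C\eps s_j>0$.

\paragraph{Surjectivity.} Let $y\in X\cap\Ball(p,\ell_0/8)$. We construct $z_j\in\DD$ with $|f_j(z_j)-y|\le(C_1+1)\eps s_j$, starting from the projection $z_0$ of $y$ to $\DD$. Given $z_{j-1}$, the vector $e=y-f_j(z_{j-1})$ has length at most $C\eps s_j$. Let $P$ be the projection for $y$ at scale $s_j$, and solve
\[ P\,\nabla f_j(z(t))\,\dot z(t)=Pe,\qquad z(0)=z_{j-1},\qquad0\le t\le1. \]
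While $f_j(z(t))\in\Ball(y,\ell_j)$, the bounds \eqref{eq:compare} and \eqref{eq:cone} show that $P\nabla f_j$ is an isomorphism onto the range of $P$. They also show that $f_j(z(t))$ has speed at most $2|e|$, and that $z(t)$ has speed at most $2(4/3)^j|e|\le C\eps(2/3)^js_0$. So $f_j(z(t))$ stays in $\Ball(y,\ell_j/2)$, and the total motion of $z$ over all stages is at most $C\eps s_0\le\ell_0/16$. The solution therefore exists up to time $1$. Put $z_j=z(1)$. Then $Pf_j(z_j)=Py$, and \eqref{eq:iter} with flatness at $y$ gives $|Q(f_j(z_j)-y)|\le(C_1+1)\eps s_j$, as required.

The points $z_j$ converge to an interior point $z$ of $\DD$ with $f(z)=y$. Since $\DD$ is compact, $f$ is a homeomorphism onto its image. It thus identifies $X\cap\Ball(p,\ell_0/8)$ with an open subset of the interior of $\DD$.
\end{proof}

\subsection{A singular measure with small score}

The example is a family of parallel hyperplanes that accumulates very slowly. Write points of $\RR^d$ as $y=(t,y')\in\RR\times\RR^{d-1}$. For $\zeta>0$, let $\mu^\zeta$ be the product of
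\[ \lambda^\zeta=\sum_{i\in\ZZ}e^{i\zeta}\big(\delta_{e^{i\zeta}}+\delta_{-e^{i\zeta}}\big) \]
with Lebesgue measure on $\RR^{d-1}$, where $i$ is an integer index and $\delta_t$ is the unit mass at $t$. This measure is locally finite. Its support is not locally connected at the origin, which is therefore singular.

\begin{prop}\label{prop:sharp}
There is a constant $K$ such that, for every $d\ge2$ and all small enough $\zeta$, the measure $\mu^\zeta$ has $\sigma(x,r)\le K/d$ for all $x\in\supp\mu^\zeta$ and $r>0$.
\end{prop}
\begin{proof}
Since $\sigma\le\sqrt2$ always, we may assume that $d$ is large. For $h\in[0,\infty]$, let $\lambda_h$ be Lebesgue measure on $\RR$ if $h=0$, counting measure on $h\ZZ$ if $0<h<\infty$, and the unit mass at $0$ if $h=\infty$. Let $\nu_h$ be the normalized restriction to the unit ball of the product of $\lambda_h$ with Lebesgue measure on $\RR^{d-1}$. Thus $\nu_0$ and $\nu_\infty$ are the uniform measures on disks of dimensions $d$ and $d-1$.

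\paragraph{The models.} Under $\nu_h$, the law of $t$ is proportional to $(1-t^2)_+^{(d-1)/2}\dd\lambda_h$. For $0<h<\infty$, the lattice points with $|t|\le d^{-1/2}$ have total weight at least $c/(h\sqrt d)$, while
\[ \sum_{t\in h\ZZ}t^2(1-t^2)_+^{(d-1)/2}\le\frac Cd\sum_{t\in h\ZZ\setminus\{0\}}e^{-(d-1)t^2/4}\le\frac Cd\cdot\frac1{h\sqrt d}. \]
Hence $\int t^2\dd\nu_h\le C/d$, which also holds for $h=0$ and $h=\infty$. Given $t$, the vector $y'$ is uniform in a ball of radius $\sqrt{1-t^2}$. Therefore
\begin{equation}\label{eq:equator}
\int(1-|y'|^2)\dd\nu_h\le\int t^2\dd\nu_h+\frac2{d+1}\le\frac Cd.
\end{equation}
Let $\omega$ be the uniform measure on the unit sphere of $\RR^{d-1}$. A function $F$ in the unit ball of the reproducing kernel Hilbert space has first and second directional derivatives bounded by $C$. Since $\nu_h$ is even in $t$, replacing $F(t,y')$ by $F(0,y')$ changes its integral by at most $C\int t^2\dd\nu_h$. Replacing this by $F(0,y'/|y'|)$ costs at most $C/d$, by \eqref{eq:equator}. So $\nu_h$ and its projection to $\RR^{d-1}$ are both within $C/d$ of $\omega$ in the metric $\Delta$, for every $h$. Any two of these measures are therefore within $K/(2d)$ of each other, for a suitable $K$.

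\paragraph{Passing to the models.} Suppose that the claim fails along $\zeta_n\to0$ at pairs $(x_n,r_n)$. Let $t_n$ be the first coordinate of $x_n$, and pass to a subsequence with $\zeta_n|t_n|/r_n\to h\in[0,\infty]$. The atom of $\lambda^{\zeta}$ at $t$ has mass $|t|$, which is proportional to the adjacent gap $(1-e^{-\zeta})|t|$. If $h=0$, all gaps within $2r_n$ of $t_n$ are $o(r_n)$. If $h>0$, then $|t_n|/r_n\to\infty$, so the atoms in that range have asymptotically equal masses, and their spacing divided by $r_n$ tends to $h$. In each case $(\mu^{\zeta_n})_{x_n,r_n}\to\nu_h$ weakly.

The second moment matrix of $\nu_h$ is diagonal, and by \eqref{eq:equator} its last $d-1$ entries exceed $1/(2d)>\eta$. Along a further subsequence, either $\hat d=d$, or $\hat d=d-1$. In the second case the first entry is at most $\eta$, so the principal planes converge to $\RR^{d-1}$. In both cases $\sigma(x_n,r_n)$ converges to a distance between two of the measures above, which is at most $K/(2d)$. This is a contradiction.
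\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In (1), all the local measures in question are round, and this is the only property we use. By Proposition \ref{prop:dim}, after decreasing $R$ they all have the same dimension $k$. Apply Proposition \ref{prop:flat} with $\eps=\xi^2d^{-9}$. It shows that $X$ is $(k,\eps,s)$-flat at all points near $p$ and all small scales $s$. Proposition \ref{prop:reif} then shows that $p$ is not singular.

Part (2) is Proposition \ref{prop:sharp}. The bounds $1\le\hat d\le d$ hold there because the ambient dimension is $d$ and the second moment matrices are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Part (1) is Proposition \ref{prop:flat}, and part (2) follows from it by Proposition \ref{prop:reach}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
(1) Almost surely the empirical measures $\mu_n$ converge weakly to $\mu$. Fix such an outcome, a singular point $p$, and $R>0$. By the proof of Theorem \ref{thm:main}, there are $x\in X\cap\Ball(p,R)$ and $r<R$ such that $\mu_{x,r}$ is not round. Round measures form a closed set, and $\mu_{x,r}$ is left continuous in $r$. After decreasing $r$ slightly, we may thus assume that $\mu(\partial\Ball(x,r))=0$. Then $(\mu',x',r')\mapsto\mu'_{x',r'}$ is weakly continuous at $(\mu,x,r)$. So there are a ball $U\subset\Ball(p,R)$ about $x$ and an open interval $I\subset(0,R)$ about $r$ such that, for all large $n$, the measure $(\mu_n)_{x',r'}$ is not round for any $x'\in U$ and $r'\in I$. Since $\mu(U)>0$, the ball $U$ eventually contains a sample point.

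(2) Let $E=T_xM$. We use the following standard consequences of positive reach, for $r\le c\tau$; see \cite[Theorem 4.18]{federer} and \cite[Sections 5 and 6]{nsw}. On $M\cap\Ball(x,r)$ we have $|Q(y-x)|\le r^2/(2\tau)$. The map $y\mapsto P(y-x)$ is injective there, its Jacobian lies in $[(1-Cr/\tau)^k,1]$, and its image contains the disk of radius $(1-r/\tau)r$. Consequently $P_*\mu_{x,r}$ is within $C(kr/\tau+\Lambda r)$ of $\unif_E$ in total variation. For small $c$ this gives
\[ \Delta(P_*\mu_{x,r},\unif_E)\le\xi/(4k). \]

Under the conditioning, the $N$ rescaled neighbors are iid with law $\mu_{x,r}$. The squared MMD between their projected empirical measure and $P_*\mu_{x,r}$ has mean at most $1/N$, and changing one point changes the MMD by at most $\sqrt2/N$. By McDiarmid's inequality, as in \cite{gretton}, this MMD is at most $(1+\sqrt{\log(1/q)})/\sqrt N$ with probability at least $1-q$. Including the center adds at most $2/N$. On this event, the empirical local measure $\hat\nu$ satisfies
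\[ \Delta(P_*\hat\nu,\unif_E)\le\xi/(2k),\qquad\int|Qy|^2\dd\hat\nu\le c^2\eta. \]
In particular $\hat\nu$ is $k$-round with plane $E$. By Lemma \ref{lem:round}(1), its second moment matrix has $\lambda_k\ge a/k>\eta$ and trace at least $a$. For $c^2\le a$ it follows that $\hat d=k$.

Let $\hat E$ be the principal plane. Then $\int|\hat QPy|^2\dd\hat\nu\le4\eta$, so Lemma \ref{lem:round}(1) gives $\|\hat P-P\|\le2\sqrt{\eta/b}$. In the Wasserstein distance $\mathrm W_1$, the measures $\hat P_*\hat\nu$ and $P_*\hat\nu$ are within $\|\hat P-P\|$ of each other. Rotating through the principal angles shows that $\unif_{\hat E}$ and $\unif_E$ are within $2\|\hat P-P\|$. Since $\Delta\le\sqrt{2\gamma}\,\mathrm W_1$ (see \cite[Appendix C]{hades}), we conclude that
\[ \sigma(Y_i,r)\le\xi/(2k)+C\sqrt{\eta/b}\le\xi/k. \qedhere \]
\end{proof}

\end{document}
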